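# Few solutions, few iterations: convergence rates and lower bounds for MINLPs with Lipschitz continuous nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study mixed-integer problems in which $p$ equality constraints are given by black-box functions with known Lipschitz constants. Decomposition methods solve such problems to a tolerance $\varepsilon$, but their known iteration bounds ignore the mixed-integer linear part of the model. We show that this part controls convergence through one number: the largest number $S$ of well-separated approximate optimal points that the model has for any one choice of the nonlinearities. For univariate nonlinearities, the method of Schmidt, Sirvent, and Wollner stops after $O(p^3\log^2(1/\varepsilon)\,S)$ iterations. A variant obeys such a bound, with a higher power of the logarithm, for a fixed number of arguments with coordinatewise Lipschitz constants. Another does so in every dimension and norm if $S$ is counted for four times the Lipschitz constants.

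We prove two converses for all randomized algorithms. Up to factors polynomial in $p$ and polylogarithmic in the accuracy, and up to constant factors in the tolerances, solution counts equal the worst-case number of evaluations needed (i) to compute all approximate optimal points of a fixed univariate model, and (ii) to solve a model under arbitrary side constraints from inexact evaluations, for a fixed number of arguments with coordinatewise constants. Consequently, every univariate model is either solved in $O(\log(1/\varepsilon))$ iterations under all side constraints or needs $\Omega(1/\varepsilon)$ evaluations under some. If the Lipschitz constants are unknown, even a unique solution can cost exponentially many evaluations.

**Keywords** Mixed-integer nonlinear optimization · Lipschitz optimization · Decomposition methods · Oracle complexity · Gas networks

**Mathematics Subject Classification** 90C11 · 90C26 · 90C56 · 90C60

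## 1 Introduction

In many mixed-integer nonlinear problems (MINLPs), the discrete decisions and the balance equations are explicit, whereas the physical laws are only available through simulation. A Lipschitz constant may then be all that is known about a nonlinearity. Every simulation run is expensive, so it matters how many runs a globally valid answer requires and which features of the model determine this number.

Schmidt, Sirvent, and Wollner [15] proposed a decomposition method for this setting. It encloses the graph of every univariate nonlinearity in a union of polytopes, solves the resulting mixed-integer linear problem (MIP), and refines the enclosures near its solution. They prove finite termination at a tolerance $\varepsilon$ by a volume argument. The method was extended to implicit constraints in [16] and to multivariate constraints in [6]; see also [5]. The iteration bound in [6] is of order $p\,\varepsilon^{-d}$ at best for $p$ nonlinearities with $d$ arguments. This is the size of a uniform grid, and it is the same for all linear constraints and all objectives. Yet the feasible gas transport instances in [15], which have 86 pipes, take between about 9 and 23 iterations on average.

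Sharper results exist for two special models. For optimizing a single Lipschitz function, the cost of a given instance is described by its near-optimal level sets [1,7,17]. The related cluster problem of branch-and-bound is studied in [4]. For fixed points of contractions in $\ell_q$-norms, the number of evaluations is logarithmic in $1/\varepsilon$ and polynomial in the dimension [2,8]. These results do not cover black boxes that are coupled through an arbitrary MIP.

Our contribution is a convergence theory for such couplings. We fix the linear constraints, the integrality conditions, the objective, and the Lipschitz constants. We then ask how many well-separated approximate solutions a single instance of this model can have. With this count we prove the following.

1. **Few solutions force fast convergence** (Theorem 1). The method of [15], unchanged, stops after a number of iterations that exceeds the count by at most a factor $O(p^3\log^2(1/\varepsilon))$. No smoothness, convexity, or constraint qualification is needed. We give two multivariate versions. One is for a fixed number of arguments with coordinatewise constants. The other is for all dimensions and norms, and it counts solutions for four times the Lipschitz constants.
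2. **The count is the complexity of two tasks** (Theorems 2 and 3). The first is to compute all approximate solutions of a fixed univariate model. The second is to compute one solution under arbitrary side constraints from inexact evaluations, for a fixed number of arguments with coordinatewise constants. The bounds match up to factors polynomial in $p$ and polylogarithmic in the accuracy, and up to constant factors in the tolerances.
3. **Univariate models obey a dichotomy** (Corollary 1). In the worst case over side constraints, the cost is either $O(\log(1/\varepsilon))$ or $\Theta(1/\varepsilon)$. An explicit condition on the linear constraints and the Lipschitz constants decides which.

All bounds count master problems and evaluations, not the time spent inside the MIP solver.

The main difficulty is that a slow run need not display many solutions. The instance at hand may have one solution or none, and the time may be spent on excluding points that are far from feasible. We therefore deform the nonlinearities toward the rejected iterates for as long as the optimal value does not drop, and show that the deformed instance has many solutions. Its combinatorial ancestor is the inequality of Kenyon and Kutin [10] between sensitivity, block sensitivity, and certificate size of Boolean functions. One of our multivariate refinement rules uses the idea of 2-hop labels [3]. The other evaluates at the current iterate, as in [5,14].

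Sect. 2 defines the problem and the solution counts, and Sect. 3 states the algorithm. The convergence rates are proved in Sect. 4 and the lower bounds in Sect. 5. Unknown Lipschitz constants are the subject of Sect. 6. Sect. 7 treats gas networks and an academic example, and Sect. 8 concludes.

## 2 Problem setting

We consider

$$
\min_x\ c^\top x\quad\text{s.t.}\quad x\in X,\qquad f_i(\xi_i(x))=\eta_i(x),\quad i\in[p]:=\{1,\dots,p\}. \tag{1}
$$

The set $X\ne\emptyset$ is a finite union of polytopes, described by mixed-integer linear constraints. The maps $\xi_i$ and $\eta_i$ are linear, with values in $\mathbb R^{d_i}$ and $\mathbb R$. The function $f_i$ is defined on a box $B_i\supseteq\xi_i(X)$ and is accessible only through evaluations. The problem of [15] is the case $d_i=1$.

We absorb the Lipschitz constants into norms $\|\cdot\|_i$. A tuple $g=(g_1,\dots,g_p)$ is *admissible* if

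$$
|g_i(\xi)-g_i(\xi')|\le\|\xi-\xi'\|_i\quad\text{for all }\xi,\xi'\in B_i,\ i\in[p].
$$

The *model* consists of all data except $f$, and an *instance* is an admissible choice of $f$. Throughout, $R$ bounds the diameter of every $B_i$ in its norm, and $0<\varepsilon\le R/2$.

**Definition 1** (*approximate solutions*) A point $x\in X$ is *$\tau$-feasible* for $g$ if $|g_i(\xi_i(x))-\eta_i(x)|\le\tau$ for all $i$. Let $v_b(g)$ be the least objective value of a $b$-feasible point, with $v_b(g)=\infty$ if there is none. We set

$$
\operatorname{Sol}_b(g,\tau):=\{x\in X:\ x\text{ is }\tau\text{-feasible for }g,\ c^\top x\le v_b(g)\}.
$$

The elements of $\operatorname{Sol}_0(g,\tau)$ are the *$\tau$-solutions*.

As in [15], a *correct answer* to (1) is an $\varepsilon$-solution for $f$ or the true statement that (1) is infeasible.

To count solutions, we use the nonnegative quantity

$$
\operatorname{gap}^g_i(\xi,\xi'):=\|\xi-\xi'\|_i-|g_i(\xi)-g_i(\xi')|.
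$$

If $g_i$ uses at most half of its permitted slope, the gap is the distance up to a factor of two. Subtracting the second term only lowers the counts below. It discounts points on a piece of maximal slope, where two evaluations determine the function.

**Definition 2** (*solution counts*) Points $x^1,\dots,x^M\in X$ are *$\delta$-separated* for $g$ if there is one index $i$ with $\operatorname{gap}^g_i(\xi_i(x^j),\xi_i(x^k))\ge\delta$ for all $j\ne k$. For $\delta>0$, maximizing over all admissible $g$, we define

- $S_b(\tau,\delta)$ as the largest number of $\delta$-separated points in $\operatorname{Sol}_b(g,\tau)$, and $S:=S_0$;
- $W(\tau,\delta)$ as the largest number of $\delta$-separated $\tau$-feasible points.

Both counts are finite and depend only on the model. They are nondecreasing in $\tau$ and nonincreasing in $\delta$, and $S_b\le W$. The count $W$ does not depend on $c$ and cannot grow if $X$ is replaced by a subset.

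**Lemma 1** *Let all $d_i=1$. For $\xi\le\xi'\le\xi''$,*

$$
\operatorname{gap}^g_i(\xi,\xi'')\ge\operatorname{gap}^g_i(\xi,\xi')+\operatorname{gap}^g_i(\xi',\xi'').
$$

*Hence $S_b(\tau,\delta)\le k\,S_b(\tau,k\delta)$ and $W(\tau,\delta)\le k\,W(\tau,k\delta)$ for all integers $k\ge1$.*

*Proof* Distances on a line add up, and $|g_i(\xi)-g_i(\xi'')|$ satisfies the triangle inequality. For the second claim, sort a separated family by $\xi_i$ and keep every $k$th point. □

We use two classical facts. By Turán's theorem, a graph with $n$ vertices and at most $\kappa n$ edges has an independent set of size at least $n/(2\kappa+1)$. By McShane's theorem [13], a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

## 3 Basic algorithmic framework

In iteration $k$, the function $f_i$ is known on a finite set $P_i^k\subset B_i$. These sets grow with $k$ and always contain the lowest and the highest corner of $B_i$. They define the relaxations

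$$
\Omega_i^k:=\{(\xi,\zeta)\in B_i\times\mathbb R:\ |\zeta-f_i(m)|\le\|\xi-m\|_i\text{ for all }m\in P_i^k\},
$$

which are compact, decrease with $k$, and contain the graph of $f_i$. The master problem is

$$
\min_x\ c^\top x\quad\text{s.t.}\quad x\in X,\qquad(\xi_i(x),\eta_i(x))\in\Omega_i^k,\quad i\in[p]. \tag{M($k$)}
$$

For $d_i=1$, the set $\Omega_i^k$ is the union of quadrilaterals used in [15]. For polyhedral norms it is a finite union of polytopes, so that (M($k$)) is a MIP. For other norms, (M($k$)) is an explicit nonconvex problem that no longer involves a black box; cf. [5].

**Algorithm 1** *Input:* Problem (1), a tolerance $\varepsilon$, and a threshold $a\in[0,\varepsilon]$.

For $k=1,2,\dots$:

1. Solve (M($k$)) globally. If it is infeasible, return "infeasible". Otherwise, let $x^k$ be a solution.
2. If $x^k$ is $\varepsilon$-feasible for $f$, return $x^k$.
3. For every $i$ with $|f_i(\xi_i(x^k))-\eta_i(x^k)|>a$, refine $P_i^k$ at $\xi_i(x^k)$.

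Since (M($k$)) is a relaxation of (1), every iterate satisfies $c^\top x^k\le v_0(f)$, and every answer is correct.

### 3.1 Assumptions and refinement rules

The meaning of "refine at $\xi$" depends on the setting. We fix a resolution $\sigma\in(0,\varepsilon/22]$. Only the second rule uses it; for the other two it is a parameter of the analysis.

**Assumption 1** All nonlinearities are univariate.

Here we choose an interval between consecutive sampling points that contains $\xi$ and add any point of its middle half. With $a=\varepsilon$, Algorithm 1 of [15] is of this form.

**Assumption 2** We have $d_i\le d$, and every $\|\cdot\|_i$ is a weighted $\ell_1$-norm. In other words, there is one Lipschitz constant per argument.

Here we set $\ell:=\lceil\log_2(R/\sigma)\rceil$. In each coordinate, we bisect the edge of $B_i$ exactly $\ell$ times and always keep the half that contains the coordinate of $\xi$, the lower half in case of a tie. This produces $\ell+2$ endpoints per coordinate. We add their Cartesian product $H(\xi)$.

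**Assumption 3** The dimensions $d_i$ and the norms $\|\cdot\|_i$ are arbitrary.

Here we add the point $\xi$ itself.

The analysis depends on the setting only through two numbers $s$ and $h$.

| Setting | $s$ | $h$ | Evaluations per refinement |
|---|---|---|---|
| Assumption 1 | $1$ | $\lceil\log_{4/3}(R/\sigma)\rceil$ | $1$ |
| Assumption 2 | $1$ | $(\ell+2)^d$ | at most $h$ |
| Assumption 3 | $4$ | $\lceil\log_{3/2}(2R/\sigma)\rceil$ | $1$ |

We write $S^{(s)}_b$ and $W^{(s)}$ for the counts of the model in which all norms are multiplied by $s$. Under Assumptions 1 and 2, these are $S_b$ and $W$.

## 4 The case of known Lipschitz constants

Put $\rho_i(\xi,\xi'):=s\|\xi-\xi'\|_i$. We say that two points $(\xi,\zeta)$ and $(\xi',\zeta')$ of $B_i\times\mathbb R$ *conflict* if

$$
|\zeta-\zeta'|>\rho_i(\xi,\xi')+\sigma.
$$

Two points of the graph of $f_i$ never conflict. The next lemma is the only property of the refinement rules that we need.

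**Lemma 2** *Let $z\in\Omega_i^k$. There are at most $h$ iterations $j<k$ in which $P_i^j$ is refined at an argument $\xi^j$ such that some $(\xi^j,\zeta^j)\in\Omega_i^j$ conflicts with $z$.*

*Proof* Let $z=(\xi,\zeta)$ and consider such an iteration $j$. Both points lie in $\Omega_i^j$. Hence every $m\in P_i^j$ satisfies

$$
s\|\xi-\xi^j\|_i+\sigma<|\zeta-\zeta^j|\le\|\xi-m\|_i+\|m-\xi^j\|_i. \tag{2}
$$

Under Assumption 1, (2) shows that no sampling point lies in the closed interval between $\xi$ and $\xi^j$. Both are thus interior to the interval that is refined. Averaging (2) over its two endpoints shows that its length in $\|\cdot\|_i$ exceeds $\sigma$. The refinement multiplies the length of the interval containing $\xi$ by at most $3/4$. This can happen at most $h$ times.

Under Assumption 2, compare the bisections for $\xi$ and $\xi^j$ in one coordinate. If they part at some step, the midpoint of that step is a common endpoint and lies between the two coordinates. Otherwise they end in the same interval, and for one of its endpoints the two distances add up to at most the length of that interval. Combining these choices gives $m\in H(\xi)\cap H(\xi^j)$ with

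$$
\|\xi-m\|_i+\|m-\xi^j\|_i\le\|\xi-\xi^j\|_i+2^{-\ell}R.
$$

By (2), $m\notin P_i^j$. So iteration $j$ adds a new element of $H(\xi)$, and $|H(\xi)|\le h$.

Under Assumption 3, let $r\le R$ be the distance from $\xi$ to $P_i^j$. For a nearest $m$, (2) yields $3\|\xi-\xi^j\|_i+\sigma<2r$. Thus $r>\sigma/2$, and adding $\xi^j$ multiplies $r$ by at most $2/3$. This can happen at most $h$ times. □

We state the central argument for sequences that are slightly more general than those of Algorithm 1, because Sect. 5 uses it a second time.

**Definition 3** (*run*) Let $a,b\ge0$. An *$(a,b)$-run* of length $K$ consists of points $x^1,\dots,x^K\in X$, with $\xi_i^k:=\xi_i(x^k)$, and of points $z_i^k=(\xi_i^k,\zeta_i^k)\in\Omega_i^k$. We require the following for every $k$.

1. We have $c^\top x^k\le v_b(f)$ and $|\zeta_i^k-\eta_i(x^k)|\le a$ for all $i$.
2. For every $i$, the set $P_i^k$ is refined at $\xi_i^k$, or $z_i^k$ lies on the graph of $f_i$.
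3. For some refined index $i$, there is $w^k=(\xi_i^k,\omega^k)\in\Omega_i^k$ with $|\omega^k-\zeta_i^k|\ge\varepsilon$.

**Proposition 1** *Let $0<\tau\le\sigma$. Every $(a,b)$-run satisfies*

$$
K\le10p^2h\,W^{(s)}(a+\sigma,\varepsilon/2) \tag{3}
$$

*and*

$$
K\le10p^2h\left(S_b^{(s)}(a+5\sigma,\varepsilon/2)+4ph\,S_b^{(s)}(b+\tau,\sigma)\right). \tag{4}
$$

*Proof* In this proof, admissibility and separation refer to the distances $\rho_i$.

*Step 1: many iterates are mutually consistent.* By the pigeonhole principle, at least $K/(2p)$ iterations share the index $i_0$ in Condition 3 and the sign $\theta_0$ of $\omega^k-\zeta_{i_0}^k$. We take these iterations as the vertices of a graph. We join $j\neq k$ if

- (a) $z_i^j$ and $z_i^k$ conflict for some $i$, or
- (b) $|\zeta_{i_0}^j-\zeta_{i_0}^k|>\rho_{i_0}(\xi_{i_0}^j,\xi_{i_0}^k)-\varepsilon+\sigma$.

In case (b), name the two iterations so that $\theta_0(\zeta_{i_0}^j-\zeta_{i_0}^k)\ge0$. Then $\theta_0(\omega^j-\zeta_{i_0}^k)\ge\varepsilon+|\zeta_{i_0}^j-\zeta_{i_0}^k|$, so $w^j$ conflicts with $z_{i_0}^k$.

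Every edge therefore comes from a conflict between two points that belong to its two iterations and to a common index $i$. If $i$ is refined in both iterations, we charge the edge to the point of the later one. Otherwise $i$ is refined in exactly one of them, because points on the graph of $f_i$ do not conflict. We then charge the edge to the point of the other iteration, which lies on that graph and hence in $\Omega_i^{K+1}$.

By Lemma 2, each of the points $z_1^k,\dots,z_p^k,w^k$ is charged at most $h$ times. Since $2(p+1)h+1\le5ph$, Turán's theorem gives an independent set $J$ with

$$
|J|\ge K/(10p^2h). \tag{5}
$$

*Step 2: an instance through these iterates.* Define

$$
g_i^*(\xi):=\min_{j\in J}\left(\zeta_i^j+\rho_i(\xi,\xi_i^j)\right).
$$

The tuple $g^*$ is admissible. As $J$ contains no edge of type (a),

$$
|g_i^*(\xi_i^j)-\zeta_i^j|\le\sigma\quad\text{for all }j\in J,\ i\in[p]. \tag{6}
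$$

So the points $x^j$, $j\in J$, are $(a+\sigma)$-feasible for $g^*$. As $J$ contains no edge of type (b), they are $(\varepsilon-3\sigma)$-separated for $g^*$. Together with (5), this proves (3).

The instance $g^*$ may have much better feasible points, so the $x^j$ need not be approximately optimal for it. To deal with this, we record the following fact.

($*$) *If $t$ lies between $f_i(\xi)$ and $g_i^*(\xi)$, then $(\xi,t)$ conflicts with $z_i^j$ for at most $h$ indices $j\in J$.*

Indeed, the values $t'$ for which $(\xi,t')$ does not conflict with $z_i^j$ form an interval, and by (6) it contains $g_i^*(\xi)$. If it misses $t$, it also misses $f_i(\xi)$. Then $z_i^j$ conflicts with a point of the graph of $f_i$, so $i$ is refined in iteration $j$. Lemma 2, applied to $(\xi,f_i(\xi))\in\Omega_i^{K+1}$, proves ($*$).

*Step 3: deformation without lowering the optimal value.* Let $\mathcal G$ be the set of admissible $g$ such that every $g_i$ lies pointwise between $f_i$ and $g_i^*$ and such that $v_b(g)\ge v_b(f)$. It contains $f$. Put

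$$
\Delta(g):=\sum_{j\in J}\sum_{i\in[p]}|g_i(\xi_i^j)-g_i^*(\xi_i^j)|,
$$

and fix $g\in\mathcal G$ with $\Delta(g)<\inf_{\mathcal G}\Delta+\tau$. We call $j\in J$ *reached* if $|g_i(\xi_i^j)-g_i^*(\xi_i^j)|\le4\sigma$ for all $i$, and *blocked* otherwise.

If $j$ is reached, then $|g_i(\xi_i^j)-\zeta_i^j|\le5\sigma$ for all $i$. Moreover, $c^\top x^j\le v_b(f)\le v_b(g)$. Thus $x^j\in\operatorname{Sol}_b(g,a+5\sigma)$. Since there are no edges of type (b), these points are $(\varepsilon-11\sigma)$-separated for $g$, and $\varepsilon-11\sigma\ge\varepsilon/2$. So at most $S_b^{(s)}(a+5\sigma,\varepsilon/2)$ indices are reached.

*Step 4: every blocked index yields a solution.* Let $j$ be blocked. Choose $i$ and $\theta\in\{-1,1\}$ with $\theta\,(g_i^*(\xi_i^j)-g_i(\xi_i^j))>4\sigma$. Define $g'$ by changing only the $i$th component of $g$:

$$
\theta g_i'(\xi):=\max\left\{\theta g_i(\xi),\ \theta g_i(\xi_i^j)+\tau-\rho_i(\xi,\xi_i^j)\right\}.
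$$

Then $g'$ is admissible and differs from $g$ by at most $\tau$. The second term of the maximum is at most $\theta g_i^*(\xi)$, so $g_i'$ lies between $g_i$ and $g_i^*$. No term of $\Delta$ increases, and the term for $(j,i)$ decreases by $\tau$. Hence $g'\notin\mathcal G$, which is only possible if $v_b(g')<v_b(f)$.

So there is a point $y^j\in X$ that is $b$-feasible for $g'$ and has $c^\top y^j<v_b(f)\le v_b(g)$. It belongs to $\operatorname{Sol}_b(g,b+\tau)$. It is not $b$-feasible for $g$, so $g_i'$ and $g_i$ differ at $u^j:=\xi_i(y^j)$. This means that $\theta g_i(u^j)<\theta g_i(\xi_i^j)+\tau-\rho_i(u^j,\xi_i^j)$. Using (6), $\tau\le\sigma$, and the choice of $\theta$, we obtain

$$
\theta\left(\zeta_i^j-g_i(u^j)\right)>\rho_i(u^j,\xi_i^j)+2\sigma. \tag{7}
$$

*Step 5: many of these solutions are separated.* Consider the blocked indices with the same pair $(i,\theta)$. Join two of them if $|g_i(u^j)-g_i(u^k)|>\rho_i(u^j,u^k)-\sigma$. Name the ends of such an edge so that $\theta\,(g_i(u^j)-g_i(u^k))\ge0$. Adding (7) and applying the triangle inequality gives

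$$
\theta\left(\zeta_i^j-g_i(u^k)\right)>\rho_i(u^k,\xi_i^j)+\sigma.
$$

Thus $(u^k,g_i(u^k))$ conflicts with $z_i^j$, and we charge the edge to $k$. By (7), this point also conflicts with $z_i^k$. By ($*$), the index $k$ is therefore charged at most $h-1$ times.

Turán's theorem gives an independent set that contains at least the fraction $1/(2h)$ of these indices. The corresponding points $y^j$ are $\sigma$-separated for $g$. There are $2p$ pairs $(i,\theta)$, so at most $4ph\,S_b^{(s)}(b+\tau,\sigma)$ indices are blocked. With (5) and Step 3, this proves (4). □

We can now prove the main convergence theorem.

**Theorem 1** *Let $f$ be admissible, let one of Assumptions 1–3 hold, and let $0<\tau\le\sigma\le\varepsilon/22$. With the corresponding refinement rule, Algorithm 1 returns a correct answer after $K+1$ master problems, where $K$ satisfies (3) and (4) with $b=0$.*

*In particular, for univariate nonlinearities, the number of iterations of Algorithm 1 of [15] is at most*

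$$
C\min\left\{p^3\log^2(R/\varepsilon)\,S(2\varepsilon,\varepsilon),\ \ p^2\log(R/\varepsilon)\,W(2\varepsilon,\varepsilon)\right\} \tag{8}
$$

*with an absolute constant $C$.*

*Proof* Consider the first $K$ iterations and suppose that none of them terminates. Set $\zeta_i^k:=\eta_i(x^k)$ if $i$ is refined, and $\zeta_i^k:=f_i(\xi_i^k)$ otherwise. Conditions 1 and 2 of Definition 3 hold with $b=0$. Some index $i$ is violated by more than $\varepsilon\ge a$. It is refined, and $\omega^k:=f_i(\xi_i^k)$ satisfies Condition 3. Hence Proposition 1 applies. For (8), take $a=\varepsilon$ and $\tau=\sigma=\varepsilon/22$, and use Lemma 1. □

The algorithm does not need to know $S$ or $W$. The numbers of continuous and integer variables enter the bounds only through these counts.

### 4.1 Inexact evaluation of the nonlinearities

The conclusion of [15] asks about inexact evaluations without a priori error bounds. Nothing can then be certified about $f$ itself, but a backward error guarantee is possible. We correct the values as they arrive, in the spirit of the transfer theorem for convex problems in [11]. Let $\tilde f_i(m)$ denote the previously corrected values. A value returned at $\xi$ is replaced by its projection onto

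$$
\left[\max_m\left(\tilde f_i(m)-\|\xi-m\|_i\right),\ \min_m\left(\tilde f_i(m)+\|\xi-m\|_i\right)\right]. \tag{9}
$$

The first value of each function is kept. The evaluations in Step 2 of Algorithm 1 are corrected and recorded as well.

**Lemma 3** *Suppose that all evaluation errors are at most $e$, where $e$ need not be known. On the corrected values, Algorithm 1 stops within the bounds of Theorem 1. Its answer is correct for an admissible $\tilde f$ with $|\tilde f_i-f_i|\le e$ for all $i$.*

*Proof* We show by induction that the corrected values satisfy the Lipschitz inequalities and have errors at most $e$. If this holds for the earlier values, the interval (9) is nonempty. Its lower end is at most $f_i(\xi)+e$, and its upper end is at least $f_i(\xi)-e$. The projection therefore preserves both properties.

At any time, we can extend the corrected values by McShane's theorem and truncate the extension to $[f_i-e,f_i+e]$. This yields an admissible $\tilde f$ that takes all corrected values. The computation so far is thus an exact computation for $\tilde f$, and the bounds of Theorem 1 do not depend on the instance. □

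## 5 Matching lower bounds

A large count does not always make it hard to find one solution. If $c=0$ and $X$ leaves the values $\eta_i$ free over a range that contains those of $f_i$, then $p$ evaluations suffice. We show that the counts do give the complexity when all solutions are requested or when side constraints may be added.

Algorithms may be randomized, know the model, and have unlimited computing power. They must succeed with probability at least $2/3$ on every instance. Their *cost* is the worst-case expected number of evaluations. All our upper bounds are deterministic. We use the following standard observation.

**Lemma 4** *Suppose that the oracles of two instances differ only on a set $A$ of queries and that no output is correct for both. Then, on the first instance, the algorithm makes a query in $A$ with probability at least $1/3$.*

*Proof* With the same random bits, the two outputs agree unless $A$ is queried. The output is correct for the first instance with probability at least $2/3$ in the first computation and at most $1/3$ in the second. □

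### 5.1 All solutions of a fixed model

Let $Q_{\rm all}(\varepsilon)$ be the least cost of computing a description of a set $Y$ with

$$
\operatorname{Sol}_\varepsilon(f,2\varepsilon)\subseteq Y\subseteq\operatorname{Sol}_0(f,3\varepsilon). \tag{10}
$$

Thus $Y$ consists of $3\varepsilon$-solutions. It contains every $2\varepsilon$-feasible point that is at least as good as the optimum of the $\varepsilon$-relaxed problem.

**Theorem 2** *For every model with univariate nonlinearities and exact evaluations,*

$$
\tfrac1{24}\,S_\varepsilon(2\varepsilon,\varepsilon)\ \le\ Q_{\rm all}(\varepsilon)\ \le\ C\,p^4\log^2(R/\varepsilon)\,S_\varepsilon(3\varepsilon,\varepsilon)
$$

*with an absolute constant $C$.*

*Proof* For the lower bound, choose $g$ and $M=S_\varepsilon(2\varepsilon,4\varepsilon)$ points $x^j\in\operatorname{Sol}_\varepsilon(g,2\varepsilon)$ that are $4\varepsilon$-separated in some index $i$. Put $\xi^j:=\xi_i(x^j)$ and choose a sign $\theta_j$ with $\theta_j(g_i(\xi^j)-\eta_i(x^j))\ge0$. Let the admissible tuple $g^j$ arise from $g$ by setting

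$$
\theta_jg_i^j(\xi):=\max\left\{\theta_jg_i(\xi),\ \theta_jg_i(\xi^j)+4\varepsilon-\|\xi-\xi^j\|_i\right\}.
$$

The point $x^j$ must belong to $Y$ for the instance $g$ and must not for $g^j$. The two instances differ at $\xi$ only if $\operatorname{gap}_i^g(\xi,\xi^j)<4\varepsilon$. By Lemma 1, a given $\xi$ satisfies this for at most two indices $j$. Lemma 4 shows that the cost is at least $M/6$, and $M\ge S_\varepsilon(2\varepsilon,\varepsilon)/4$ by Lemma 1.

For the upper bound, take $\tau=\sigma=\varepsilon/22$. By (4) and Lemma 1, every $(a,\varepsilon)$-run with $a\le2\varepsilon$ has length at most

$$
K^*:=1100\,p^3h^2\,S_\varepsilon(3\varepsilon,\varepsilon).
$$

This number depends only on the model, so the algorithm may use it.

We first perform at most $K^*+1$ iterations of Algorithm 1 with $a=0$. Let $t$ be the last master value, with $t=\infty$ in case of infeasibility. Clearly $t\le v_0(f)$. We also have $t\ge v_\varepsilon(f)$. This is immediate if the algorithm terminates. Otherwise, $t<v_\varepsilon(f)$ would make the iterations a $(0,\varepsilon)$-run of length $K^*+1$, since master values do not decrease.

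In the second phase, let $Y^k$ be the set of $x\in X$ with $c^\top x\le t$ for which there are $(\xi_i(x),\zeta_i)\in\Omega_i^k$ with $|\zeta_i-\eta_i(x)|\le2\varepsilon$ for all $i$. It contains $\operatorname{Sol}_\varepsilon(f,2\varepsilon)$. Call $x\in Y^k$ *undecided* if, for some such $\zeta$ and some $i$, there is $(\xi_i(x),\omega)\in\Omega_i^k$ with $|\omega-\zeta_i|\ge\varepsilon$. All other points of $Y^k$ are $3\varepsilon$-solutions. The undecided points form a compact set that decreases with $k$.

At most $K^*+1$ times, we choose an undecided point of least objective value and refine all indices there. If no undecided point remains, we return the current $Y^k$. Otherwise, let $t'$ be the objective value of the last point chosen. Then $t'>v_\varepsilon(f)$, because the chosen points would otherwise form a $(2\varepsilon,\varepsilon)$-run of length $K^*+1$. We return $\{x\in Y^k:c^\top x<t'\}$. In both cases (10) holds, and $O(pK^*)$ evaluations have been used. □

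### 5.2 One solution under side constraints

In applications, one physical model is solved with many different operating restrictions and objectives. We allow $X$ to be replaced by any subset that is a finite union of polytopes, and $c$ by any vector. Let $Q(\varepsilon,e)$ be the least cost of finding a correct answer, in the worst case over these choices, when the oracle may err by a known amount $e\ge0$.

**Theorem 3** *For every model and $0\le e\le\varepsilon$,*

$$
Q(\varepsilon,e)\ge\tfrac13\,W(e,3\varepsilon).
$$

*For $0<e\le\varepsilon/44$,*

$$
Q(\varepsilon,e)\le
\begin{cases}
C\,p^3\log(R/e)\,W(2e,\varepsilon/4)&\text{under Assumption 1},\\
C_d\,p^3\log^{2d}(R/e)\,W(2e,\varepsilon/4)&\text{under Assumption 2},\\
C\,p^3\log(R/e)\,W^{(4)}(2e,\varepsilon/4)&\text{under Assumption 3},
\end{cases}
$$

*where $C$ is absolute and $C_d$ depends only on $d$.*

*Proof* For the lower bound, choose $g$ and $M=W(e,3\varepsilon)$ points $x^j$ that are $e$-feasible and $3\varepsilon$-separated in some index $i$. Restrict $X$ to these points and put $\xi^j:=\xi_i(x^j)$. Let $f^0$ and $\hat f^j$ arise from $g$ by replacing its $i$th component with

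$$
f_i^0(\xi):=3\varepsilon+\max_k\left(g_i(\xi^k)-\|\xi-\xi^k\|_i\right),\qquad
\hat f_i^j(\xi):=\min\left\{f_i^0(\xi),\ g_i(\xi^j)+\|\xi-\xi^j\|_i\right\}.
$$

No point is $\varepsilon$-feasible for $f^0$, so its only correct answer is "infeasible". The point $x^j$ is $e$-feasible for $\hat f^j$. Adding constants of modulus at most $e$ to the components gives a feasible instance for which $\hat f^j$ is a permitted oracle.

If $\hat f_i^j(\xi)\ne f_i^0(\xi)$, then some $k$ satisfies

$$
\|\xi-\xi^j\|_i+\|\xi-\xi^k\|_i<3\varepsilon+g_i(\xi^k)-g_i(\xi^j).
$$

Separation excludes $k\ne j$. Hence $\|\xi-\xi^j\|_i<3\varepsilon/2$. These $M$ balls are disjoint, and Lemma 4 gives the bound $M/3$.

For the upper bounds, add variables $r_i\in[-e,e]$ and replace $\eta_i(x)$ by $\eta_i(x)+r_i$. Apply Algorithm 1 to this model with the corrected values of Sect. 4.1, tolerance $\varepsilon/2$, $a=0$, and $\sigma=e$. Let $\tilde f$ be as in Lemma 3. Every feasible point for $f$ extends to a feasible point of the new model for $\tilde f$. So a claim of infeasibility is true, and a returned point has objective value at most $v_0(f)$. A returned point is also $(\varepsilon/2+2e)$-feasible for $f$. The answer is therefore correct.

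By (3), there are at most $1+10p^2h\,W^{(s)}(2e,\varepsilon/4)$ iterations. Each uses $O(ph)$ evaluations under Assumption 2 and $O(p)$ otherwise. □

For univariate nonlinearities, the growth of $W$ can be read off from the model. We call the model *flexible* if one of the polytopes of $X$ contains two points whose difference $r$ satisfies

$$
|\eta_i(r)|\le\|\xi_i(r)\|_i\quad\text{for all }i\in[p], \tag{11}
$$

with strict inequality for at least one $i$. Otherwise we call it *rigid*.

**Corollary 1** *Fix a model with univariate nonlinearities and exact evaluations, and let $\varepsilon\to0$. If the model is flexible, then $Q(\varepsilon,0)=\Theta(1/\varepsilon)$. If it is rigid, then Algorithm 1 of [15] needs $O(\log(1/\varepsilon))$ iterations and evaluations, uniformly over all instances, objectives, and side constraints. The implied constants depend on the model.*

*Proof* Let the model be flexible. By (11), there is an admissible tuple of affine functions for which the whole segment between the two points is feasible. In an index with strict inequality, the gap grows linearly along the segment. Hence $W(0,3\varepsilon)=\Omega(1/\varepsilon)$, and Theorem 3 applies. Conversely, after sampling on uniform grids of mesh $\varepsilon$, every feasible point of the master problem is $\varepsilon$-feasible. This takes $O(pR/\varepsilon)$ evaluations.

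Let the model be rigid. Fix one polytope of $X$ and let $V$ be the linear space parallel to its affine hull. Every $r\in V$ that satisfies (11) does so with equality for all $i$. If two points of the polytope are $\tau$-feasible for $g$, their difference $r$ satisfies (11) with $2\tau$ added to the right-hand sides. Once the signs of the $\xi_i(r)$ are fixed, this is a linear system. By Hoffman's error bound [9], the distance to the solution set of a fixed consistent linear system is at most a constant times the violation. So $r$ is within $O(\tau)$ of a solution of (11) in $V$.

It follows that all gaps between the two points are at most $\kappa\tau$, where $\kappa$ depends only on the model. By Lemma 1, the polytope contains at most $1+\kappa\tau/\delta$ points that are $\tau$-feasible and $\delta$-separated. Thus $W(2\varepsilon,\varepsilon)=O(1)$, and (8) applies. □

Under Assumption 3, we counted solutions for enlarged Lipschitz constants. Some enlargement is necessary for a bound that is polynomial in the dimension.

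**Proposition 2** *For every $p$, there is a model with weighted $\ell_1$-norms, $d_i=O(p)$, and $R=1$ such that $W(0.02,\delta)=1$ for all $\delta>0$, but $Q(0.2,0)\ge2^p/48$.*

*Proof* Let $B_i=[0,1]^d$ with the norm $\|\cdot\|_1/d$. For a suitable $d=O(p)$, a random choice and Hoeffding's inequality give points $\xi^\theta\in\{0,1\}^d$, $\theta\in\{-1,1\}^p$, with all pairwise distances in $[0.45,0.55]$. Let $X$ consist of $2^p$ points $x^\theta$ with $\xi_i(x^\theta)=\xi^\theta$ and $\eta_i(x^\theta)=0.3\,\theta_i$. Any two of them differ by $0.6>0.55+0.04$ in some $\eta_i$, so $W(0.02,\delta)=1$.

The instance $f=0$ has no $0.2$-feasible point. The instance $f_i^\theta(\xi)=\theta_i\max\{0,\,0.3-\|\xi-\xi^\theta\|\}$ is feasible, and it vanishes outside an open ball of radius $0.3$. By Lemma 4, it suffices to show that no $\xi$ lies in more than 16 of these balls.

Apply the map $\xi\mapsto(2\xi-\mathbf 1)/\sqrt d$. The points $\xi^\theta$ become Euclidean unit vectors with pairwise inner products at most $0.1$. A point that lies in $n$ balls becomes a vector of length at most one whose inner products with $n$ of them exceed $0.4$. The Cauchy–Schwarz inequality gives $0.16n^2<n+0.1n^2$, so $n\le16$. □

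## 6 The case of unknown Lipschitz constants

Theorem 1 applies to any valid overestimates of the Lipschitz constants, with the counts taken for these overestimates. One might hope that a method that estimates the constants, such as Algorithm 2 of [15], can achieve the count for the true constants. No method can.

**Proposition 3** *For every $p\ge10$, there are a set $X$ with $p$ univariate nonlinearities and $N\ge1.5^{\lfloor p/10\rfloor}$ vectors of Lipschitz constants with the following properties for $\varepsilon=1/2$.*

1. *For each vector, every instance has at most one $1/4$-feasible point. If the vector is known, $O(p^4)$ evaluations suffice.*
2. *If it is only known that the instance is feasible and admissible for one of the vectors, then $\Omega(N)$ evaluations are necessary.*

*Proof* Put $w:=\lfloor p/10\rfloor$. Greedily choose $w$-element sets $T_1,\dots,T_N\subset[p]$ whose pairwise symmetric differences have more than $w$ elements. Each choice excludes at most $2^w\binom p{\lfloor w/2\rfloor}$ sets. Since $\binom pw\ge9^{w/2}\binom p{\lfloor w/2\rfloor}$, we obtain $N\ge1.5^w$.

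Let $B_i=[0,N]$, and let $X$ consist of points $x^1,\dots,x^N$ with $\xi_i(x^k)=k$. Let $\eta_i(x^k)$ be $1$ for $i\in T_k$ and $0$ otherwise. The $j$th vector of Lipschitz constants has the entries $1$ on $T_j$ and $1/(4N)$ elsewhere.

Any two points of $X$ differ by $1$ in some $\eta_i$ with $i\notin T_j$. For the $j$th vector, they cannot both be $1/4$-feasible. Bound (3) with $a=0$, $\sigma=1/44$, and $R=N\le2^p$ proves the first claim.

For the second claim, let $f_i^j(\xi)=\max\{0,1-|\xi-j|\}$ for $i\in T_j$ and $f_i^j=0$ otherwise. The only correct answer for $f^j$ is $x^j$. Every query returns zero for all but at most two values of $j$. For uniformly random $j$, an algorithm therefore succeeds within $q$ evaluations with probability at most $(2q+1)/N$. □

## 7 Case studies

### 7.1 Stationary gas flow in networks

A law with slopes in $[\alpha,\beta]$ is the sum of a known linear function and a function with Lipschitz constant $(\beta-\alpha)/2$. Monotonicity of a black box can thus be expressed within (1). In both examples below, all variables are bounded and $U$ is a finite set of control settings.

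**Networks with cycles.** Consider a network with fixed supplies, flow conservation, and node potentials. The potential drop along pipe $i\in[p]$ is $\varphi_i(q_i)$, where $q_i$ is the flow and $\varphi_i$ is a black box with slopes in $[0,2\Lambda]$. For each setting in $U$, every other arc obeys a known, MIP-representable, monotone relation between flow and potential drop. Examples are open or closed valves, fixed compressor stages, and check valves. We put $f_i(q)=\varphi_i(q)-\Lambda q$ and $\|\cdot\|_i=\Lambda|\cdot|$.

Take two $\tau$-feasible points with the same setting, and denote differences between them by $\Delta$. The flow difference is a circulation, so it is orthogonal to the difference of the potential drops. The other arcs contribute nonnegative terms to this inner product. Hence

$$
\sum_{i\in[p]}\Delta q_i\,\Delta\varphi_i\le2\tau\sum_{i\in[p]}|\Delta q_i|\le2\tau pR/\Lambda.
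$$

All terms on the left are nonnegative. A gap of at least $\delta$ in pipe $i$ implies $\Lambda|\Delta q_i|\ge\delta$ and $|\Delta\varphi_i|\ge\delta$, so its term is at least $\delta^2/\Lambda$. Consequently, $W(\tau,\delta)\le|U|$ whenever $2pR\tau<\delta^2$. With $a=0$ and $\sigma=\varepsilon^2/(22pR)$, Theorem 1 gives

$$
O\left(p^2\,|U|\log(pR/\varepsilon)\right)
$$

iterations for every objective and all side constraints. This bound contains no condition number, and the binary variables of the check valves do not enter it.

**Trees with a continuous control.** The next example simplifies the model of [15] and shows what is gained by counting solutions instead of feasible points. In a rooted tree, each pipe maps its inlet pressure to its outlet pressure by a black box with slopes in $[\alpha,\beta]$, where $0<\alpha<\beta$. The other arcs shift the pressure by constants that depend on the setting $u\in U$. We minimize the root pressure $t$ plus a cost of $u$, subject to pressure bounds at all nodes. If the bounds leave room to vary the pressures, the model is flexible, and $W(2\varepsilon,\varepsilon)$ is of order $1/\varepsilon$.

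Fix an instance and a setting, and extend the pipe laws to $\mathbb R$ with the same slope bounds. Every node pressure is then an increasing function of $t$, with slopes between two positive constants of the model. The pressure bounds amount to $t^-\le t\le t^+$. A $\tau$-feasible point has $t^--O(\tau)\le t\le t^++O(\tau)$, and $t$ determines its pressures up to $O(\tau)$.

If $t^-\le t^+$, a $\tau$-solution also satisfies $t\le t^-$. If $t^->t^+$, it satisfies $t\le t^-+O(\tau)$. In both cases, the pressures of all $\tau$-solutions with this setting agree up to $O(\tau)$. Thus $S(2\varepsilon,\varepsilon)=O(1)$. By (8), the method of [15] needs $O(\log^2(1/\varepsilon))$ iterations on every instance, with a constant that depends on the model.

### 7.2 An academic example with a fractional exponent

With multivariate nonlinearities, the cost need not be an integer power of $1/\varepsilon$, even up to logarithms. Let $n=128$ and $X=[0,1]^3$, and consider

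$$
f_1(x_1+nx_2)=x_1,\quad f_2(x_2+nx_3)=x_2,\quad f_3(x_3+nx_1)=x_3,\quad f_4(x)=0.
$$

The first three functions have the Lipschitz constant $2n$, and $f_4$ has the constant $1$ in the $\ell_1$-norm. We claim that

$$
Q(\varepsilon,0)=\Omega(\varepsilon^{-7/5})\qquad\text{and}\qquad Q(\varepsilon,0)=O\left(\varepsilon^{-3/2}\log^6(1/\varepsilon)\right).
$$

Put $\beta:=2n^2=2^{15}$. Let $D_k$ be the set of numbers $\sum_{l=1}^k a_l\beta^{-l}$ with digits $a_l\in\{0,\dots,n-1\}$. Suppose that two pairs in $D_k^2$ first differ in digit $l$. Their values of $x_1$ differ by at most $n\beta^{-l}$. Their values of $x_1+nx_2$ differ by at least

$$
\beta^{-l}\left(1-\frac{n^2-1}{\beta-1}\right)\ge\tfrac12\beta^{-l}.
$$

By McShane's theorem, there is an instance with $f_4=0$ for which all of $D_k^3$ is feasible. These are $2^{21k}$ points at mutual distance at least $2^{-15k}$. Hence $W(0,\delta)=\Omega(\delta^{-7/5})$, and Theorem 3 gives the lower bound.

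Now let $\tau\le\delta$. For any instance, the projection of the $\tau$-feasible set onto each coordinate plane lies within $O(\delta)$ of a curve of bounded length. It thus meets $O(1/\delta)$ squares of a grid of mesh $\delta$. The Loomis–Whitney inequality [12] bounds the squared size of a finite subset of $\mathbb Z^3$ by the product of the sizes of its three planar projections. Therefore $W(\tau,\delta)=O(\delta^{-3/2})$. Theorem 3 with $d=3$ and $Q(\varepsilon,0)\le Q(\varepsilon,\varepsilon/44)$ gives the upper bound.

## 8 Conclusion

For univariate nonlinearities with known Lipschitz constants, the decomposition method can be slow only if some instance of the same model has many well-separated approximate solutions. The same holds for a variant with a fixed number of arguments and coordinatewise constants. In arbitrary dimension and norm, it holds after enlarging the constants by a factor of four. For the tasks of Theorems 2 and 3, the solution counts are also lower bounds for all algorithms.

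Several questions remain. We have not determined the best powers of $p$ or the smallest enlargement of the constants that works in all dimensions. We also do not know whether an enlargement can be avoided for the Euclidean norm in fixed dimension. Finally, for a single solution of a fixed model without side constraints, our count gives only an upper bound, and the exact complexity of that task is open.
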